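\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf A Square-Root Gap for Prescription Domains in Finite Time-Invariant Teams of Two Agents with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite, time-invariant team of two agents in which agent $1$ knows everything that agent $2$ knows. The dynamic program for this team searches over prescriptions, which assign an action to each belief that agent $1$ may hold given the memory of agent $2$. We ask when the number of these beliefs, counted over all strategies, stays bounded in time. We prove that its maximum up to time $t$ is either bounded or at least a positive multiple of $\sqrt t$, and we give a team for which it is $\sqrt{2t}+O(1)$. For rational data, we give an algorithm that decides which case holds and computes the least bound if there is one. In the bounded case, neither the dimension of the exact information state nor the number of prescriptions grows with the horizon.
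\end{abstract}

\section{Introduction}

In a dynamic team, several agents act on different data to reduce one common cost \cite{radner}. The difficulty of the problem depends on the \textit{information structure}, that is, on who knows what and when \cite{survey}. The common information approach \cite{nmt} gives a dynamic program (DP) whose decisions are \textit{prescriptions}, which map private information to actions. Each step of this DP has a fixed size when the private information takes a bounded number of values.

Dave and Malikopoulos \cite{source} considered two agents with a \textit{nested information structure}: agent $1$ receives all observations and actions of agent $2$, and keeps her own private. They showed that a prescription needs only the belief of agent $1$ about the state as its argument. They also observed that the domain of their strategies grows with time. Xie, Dibangoye, and Buffet \cite{xie} and Dave, Venkatesh, and Malikopoulos \cite{dvm} use the law of this belief as the information state of agent $2$, and Peralez et al.\ \cite{peralez} treat longer hierarchies. This law belongs to a fixed space, but the space is infinite dimensional and the number of atoms can still grow. This leads to our question: \textit{for which dynamics does agent $2$ only ever have to consider boundedly many beliefs of agent $1$?}

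It suffices that agent $1$ has finitely many beliefs altogether, as happens with deterministic transitions and observations \cite{littman,vessaire}. The related problem of whether finitely many rational matrices generate a finite semigroup was shown to be decidable by Mandel and Simon \cite{ms} and Jacob \cite{jacob}. However, finiteness is not necessary here, because only beliefs that share a memory of agent $2$ are counted together. The closest results that we know concern \textit{finite-valued} automata, which have boundedly many outputs on each input. This property was studied for weights in groups in \cite{fgr}. It was shown to be decidable for finite transducers by Weber \cite{weber}, and for copyless streaming string transducers by Filiot et al.\ \cite{sst}. Those arguments use cancellation in groups or the combinatorics of output words. Bayes' rule instead multiplies by matrices that may be singular and then normalizes, so that different beliefs can merge.

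We answer the question for all teams with finite spaces and time-invariant dynamics, counting the beliefs that can arise under any strategy. Theorem \ref{thm_gap} characterizes unbounded growth by an algebraic condition and shows that unbounded growth is at least of order $\sqrt t$. Theorem \ref{thm_sharp} shows that this order is attained. Theorem \ref{thm_dec} shows that boundedness is decidable for rational data. The main step reduces arbitrary private histories to histories that switch once from one fixed run to another. This pattern is modeled on those in \cite{weber,sst}. We also use exterior powers in the manner of \cite{hopw}, a projective variant of the pumping arguments in \cite{jacob,reutenauer}, and Schmidt's theorem on zeros of linear recurrences \cite{schmidt}.

Section II states the problem. Section III proves the gap and its sharpness. Section IV gives the decision procedure and the consequence for the DP. Section V discusses the scope of the results. Two lemmas on matrix products are proved in the appendices.

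\section{Problem Formulation}

We use the model of \cite{source} with time-invariant dynamics. At each $t=0,1,\dots$, the state $X_t$ lies in a set $\mathcal X$ with $d$ elements. Agent $k\in\{1,2\}$ observes $Y_t^k\in\mathcal Y^k$ and then selects $U_t^k\in\mathcal U^k$. All these sets are finite. The law of $X_0$ is given, and the next state is drawn from a kernel $P(x'\mid x,u^1,u^2)$. The two observations are drawn independently from kernels $P^k(y^k\mid x)$. The memories of the agents are
\begin{align*}
M_t^2&=(Y^2_{0:t},U^2_{0:t-1}),\\
M_t^1&=(Y^1_{0:t},U^1_{0:t-1},M_t^2).
\end{align*}
A strategy profile selects each $U_t^k$ as a function of $M_t^k$. For a horizon $T$, the team minimizes $\mathbb E\big[\sum_{t=0}^T\ell_t(X_t,U_t^1,U_t^2)\big]$.

The \textit{belief} of agent $1$ is $\Pi_t^1=\mathbb P(X_t\in\cdot\mid M_t^1)$. We call a realization of a memory \textit{feasible} if it has positive probability under some strategy profile. The belief at a feasible $m_t^1$ does not depend on that profile.

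\begin{definition}
The \textit{prescription domain} $\mathcal D(m_t^2)$ is the set of beliefs of agent $1$ at the feasible memories $m_t^1$ that contain $m_t^2$. Its largest size up to time $t$ is
\begin{equation*}
N(t):=\max_{s\le t}\ \max_{m_s^2}\ |\mathcal D(m_s^2)|.
\end{equation*}
\end{definition}

\begin{remark}\label{rem_support}
Under every strategy profile, the law of $\Pi_t^1$ given $m_t^2$ is supported in $\mathcal D(m_t^2)$. The support is all of $\mathcal D(m_t^2)$ if $P$ does not depend on $u^1$, or if agent $1$ randomizes and gives each action positive probability. Otherwise, a particular profile may use only part of the domain.
\end{remark}

\begin{remark}
If $|\mathcal U^1|\ge2$, no two beliefs $\pi\ne\pi'$ can be merged for all costs. Choose $\psi:\mathcal X\to[-1,1]$ with negative mean under $\pi$ and positive mean under $\pi'$. Give one action of agent $1$ the terminal cost $1+\psi(x)$ and the others the cost $1$. Then the two beliefs have no optimal action in common.
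\end{remark}

\begin{problem}\label{prob}
Given the law of $X_0$ and the kernels $P,P^1,P^2$, determine whether $N$ is bounded. If it is not, determine how slowly it can grow.
\end{problem}

\section{Analysis}

\subsection{Histories as Words}

In this subsection, we restate Problem \ref{prob} in terms of matrix products. Vectors are rows, and maps are composed from left to right. We write $\langle v\rangle$ for the span of $v$, and recall that $v\wedge v'=0$ means that $v$ and $v'$ are linearly dependent.

The new information of agent $1$ in one step is a \textit{letter} $\sigma=(u^1,u^2,y^1,y^2)$ from a finite alphabet $\Sigma$. Its \textit{public part} is $(u^2,y^2)$, and its matrix is
\begin{equation*}
A_\sigma(x,x')=P(x'\mid x,u^1,u^2)\,P^1(y^1\mid x')\,P^2(y^2\mid x').
\end{equation*}
For a word $w$, let $A_w$ be the product of the matrices of its letters. Let $w(p,q]$ be the factor of $w$ in positions $p+1,\dots,q$. We write $w\sim w'$ if the two words have the same length and the same public part in every position.

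For a belief $\pi$, let $\pi\cdot w=\pi A_w/\|\pi A_w\|_1$ if $\pi A_w\ne0$. Otherwise let $\pi\cdot w=\bot$, and set $\bot\cdot w=\bot$. Each feasible pair $(y_0^1,y_0^2)$ gives an initial belief $\pi_0$. The memory $(y_0^1,y_0^2,w)$ is feasible exactly when $\pi_0\cdot w\neq\bot$, as open-loop strategies show. By Bayes' rule, its belief is then $\pi_0\cdot w$. Let $\mathcal R$ be the set of all beliefs obtained in this way.

\begin{definition}
Two words are \textit{equivalent}, written $w\equiv w'$, if $\pi\cdot w=\pi\cdot w'$ for all $\pi\in\mathcal R$. Fix an order on $\Sigma$. A word $w$ is \textit{canonical} if it is lexicographically first among the words $w'$ with $w'\sim w$ and $w'\equiv w$.
\end{definition}

Since all entries are nonnegative, $\pi\cdot w=\pi\cdot w'$ if and only if $\langle\pi A_w\rangle=\langle\pi A_{w'}\rangle$. Since $\mathcal R\cup\{\bot\}$ is closed under updates, $w\equiv w'$ implies $xwy\equiv xw'y$ for all words $x,y$. Hence every factor of a canonical word is canonical. Distinct canonical words with the same public part are inequivalent.

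We use two elementary tools repeatedly.

\textit{1) Thinning.} Suppose that we have finite sequences of unbounded length $n$, and that their increasing $k$-tuples of indices are colored. If $k$ and the number of colors do not depend on $n$, Ramsey's theorem gives monochromatic subsequences of unbounded length. To \textit{thin} is to pass to these subsequences and renumber them.

\textit{2) The triangular bound.} Suppose that rows $\iota_1,\dots,\iota_n$ and columns $\kappa_1,\dots,\kappa_n$ of dimension $D$ satisfy $\iota_i\kappa_i\ne0$ for all $i$. If $\iota_i\kappa_j=0$ for all $i<j$, or for all $i>j$, then the matrix $(\iota_i\kappa_j)$ is invertible. Thus $n\le D$.

\subsection{Words of Equal Rank}

Next, we describe how words act when no rank is lost. The rank $\rk w$, the kernel, and the image of a word are those of the map $v\mapsto vA_w$. A factor of $w$ has rank at least $\rk w$. A prefix of the same rank has the same kernel as $w$, and a suffix of the same rank has the same image.

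The $r$th exterior power $\Lambda^rA_w$ is multiplicative in $w$, has size at most $2^d$, and is nonzero exactly when $\rk w\ge r$. If $\rk w=r\geq1$, it has rank one, and we write it as a column times a row:
\begin{equation}\label{eq_ext}
\Lambda^rA_w=\kappa_w\iota_w .
\end{equation}

\begin{definition}
Let $e$ and $f$ be nonempty words. We call $f$ \textit{stable} if $\rk(ff)=\rk f$. We say that $e$ \textit{anchors} $f$ if $\rk(efe)=\rk e=\rk f$.
\end{definition}

\begin{lemma}\label{lem_rank}
The following hold for any finite alphabet with one $D\times D$ matrix for each letter.

1) There is a finite set of words such that every stable word is anchored by one of them.

2) Let $f_1,\dots,f_n$ be nonempty words with $n\ge2^D+2$. If all products $f_j\cdots f_k$, $j\le k$, have the same rank, then one of them is stable.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

Fix a nonempty word $e$ of positive rank, with image $E$. For any word $f$, let $\rho(f):E\to E$ be the restriction of $A_{fe}$. Define
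\begin{align*}
Q&:=\operatorname{span}\{\pi A_e\otimes\pi A_e:\pi\in\mathcal R\},\\
\mathcal V&:=\{v\in E:v\otimes v\in Q\}.
\end{align*}
The map $\rho(f)\otimes\rho(f)$ sends $Q$ into itself. If $\rho(f)$ is invertible, it sends $Q$ onto itself, and so $\mathcal V\rho(f)=\mathcal V$. For linear maps $L,L'$ on $E$, the expression $vL\wedge vL'$ is linear in $v\otimes v$. Therefore,
\begin{multline}\label{eq_extend}
\pi A_eL\wedge\pi A_eL'=0\ \text{ for all }\pi\in\mathcal R\\
\Longrightarrow\quad vL\wedge vL'=0\ \text{ for all }v\in\mathcal V.
\end{multline}

Suppose that $e$ anchors $f$. Then $\rho(f)$ is invertible, and the kernel of $f$ is a complement of $E$. Let $P_f$ be the projection onto $E$ along this kernel. Also, $A_e$ maps the image of $f$ bijectively onto $E$. Let $I_f$ be the inverse of this bijection. Then
\begin{equation}\label{eq_factor}
A_f=P_f\,\rho(f)\,I_f .
\end{equation}
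For $\pi\in\mathcal R$, we have $\pi P_f=\pi A_fA_e\rho(f)^{-1}\in\mathcal V$. We associate three maps with $f$:
\begin{itemize}
\item its \textit{head type} $\pi\mapsto\langle\pi P_f\rangle$ on $\mathcal R$, which depends only on the kernel of $f$;
\item its \textit{middle type} $\theta(f)$, the permutation that $\rho(f)$ induces on the lines in $\mathcal V$;
\item its \textit{tail type} $v\mapsto\langle vI_f\rangle$ on $\mathcal V$, which depends only on the image of $f$.
\end{itemize}

\begin{lemma}\label{lem_types}
Two words anchored by $e$ are equivalent if and only if their three types agree.
\end{lemma}

\begin{proof}
If the types agree, equivalence follows from \eqref{eq_factor}. Conversely, let $f\equiv f'$. Both $A_f$ and $A_{f'}$ are injective on $E$, so \eqref{eq_extend} gives $\langle vA_f\rangle=\langle vA_{f'}\rangle$ for $v\in\mathcal V$. Applying $A_e$ gives $\theta(f)=\theta(f')$. It follows that $\langle v\rho(f)I_f\rangle=\langle v\rho(f)I_{f'}\rangle$ on $\mathcal V$. Since $\mathcal V\rho(f)=\mathcal V$, the tail types agree. Finally, for $\pi\in\mathcal R$,
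\begin{align*}
\langle\pi P_f\rho(f)\rangle&=\langle\pi A_{fe}\rangle=\langle\pi A_{f'e}\rangle\\
&=\langle\pi P_{f'}\rho(f')\rangle=\langle\pi P_{f'}\rho(f)\rangle .
\end{align*}
Canceling $\rho(f)$ shows that the head types agree.
\end{proof}

\subsection{Reduction to a Single Switch}

In this subsection, we show that unbounded growth can always be seen among histories of a simple form. Each follows one fixed word for a while and then moves over to a second fixed word.

\begin{definition}
Pairwise inequivalent words $w_1,\dots,w_n$ form a \textit{ladder} of length $n$ with \textit{rails} $a$ and $c$ if $a\sim w_i\sim c$ for all $i$, and there are cut points $0=p_0<\dots<p_n=|a|$ with
\begin{equation*}
w_i(0,p_{i-1}]=a(0,p_{i-1}],\qquad w_i(p_i,p_n]=c(p_i,p_n].
\end{equation*}
\end{definition}

\begin{lemma}\label{lem_ladder}
If $N$ is unbounded, there are arbitrarily long ladders.
\end{lemma}

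\begin{proof}
Assume that ladders have bounded length. We prove, for $r=d,d-1,\dots,1$, that the number of canonical words of rank at least $r$ with a given public part is uniformly bounded. All words of rank zero are equivalent. Thus the case $r=1$ bounds the number of equivalence classes with a given public part. Since $N$ is at most $|\mathcal Y^1|$ times this bound, the lemma follows.

Fix $r$, and call a word \textit{high} if it is empty or has rank greater than $r$. By induction, at most $K$ high canonical words share a public part, for some $K$. For $r=d$, we take $K=1$.

\textit{Step 1: Boundedly many stable canonical words of rank $r$ share a public part.} Suppose not. By Lemma \ref{lem_rank}, one word $e$ of rank $r$ anchors arbitrarily large families of canonical words with a common public part. By Lemma \ref{lem_types}, one of the three types takes unboundedly many values on such families.

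\textit{Middle types.} In this case, $\theta(f)\theta(f')^{-1}$ takes infinitely many values over pairs $f\sim f'$ anchored by $e$. We can therefore choose such pairs $(f_i,f_i')$ one after another so that the permutations
\begin{equation*}
g_i=\theta(f_1)\cdots\theta(f_i)\,\theta(f'_i)^{-1}\cdots\theta(f'_1)^{-1}
\end{equation*}
are distinct. For any $n$, let
\begin{equation*}
w_i=f_1e\cdots f_ie\,f'_{i+1}e\cdots f'_ne,\qquad i=1,\dots,n.
\end{equation*}
The word $w_i$ permutes the lines in $\mathcal V$ by $g_i\theta(f'_1)\cdots\theta(f'_n)$. By \eqref{eq_extend}, these words are pairwise inequivalent. They form a ladder of length $n$, which is a contradiction for large $n$.

\textit{Head types.} Take canonical words $f_1\sim\dots\sim f_n$ of length $s$, anchored by $e$, with distinct head types and with $n$ unbounded. Let $\tau_i$ be the length of the shortest nonempty prefix of $f_i$ of rank $r$. This prefix determines the head type. It consists of a high canonical word and one more letter, so at most $K|\Sigma|$ indices share a value of $\tau_i$. We may thus assume that $\tau_1<\dots<\tau_n$.

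For $k<i$, the word $f_i(0,\tau_k]$ is high and canonical. Color each triple $k<i<j$ according to whether $f_i(0,\tau_k]=f_j(0,\tau_k]$, and thin. Once $n>K+1$, the remaining color must be equality. Hence, for $i>1$, the word $f_i$ agrees with $f_n$ up to position $\tau_{i-1}$.

For $i,j<k$, consider the spliced word
\begin{equation*}
f^k_{ij}:=f_i(0,\tau_k]\;f_j(\tau_k,s].
\end{equation*}
Its prefix $f_i(0,\tau_k]$ has rank $r$. By \eqref{eq_ext}, the word $f^k_{ij}e$ has rank $r$ exactly when
\begin{equation}\label{eq_splice}
\iota_{f_i(0,\tau_k]}\ \big(\Lambda^rA_{f_j(\tau_k,s]}\big)\kappa_e\neq0 .
\end{equation}
This holds for $i=j$. Color each triple $j<i<k$ according to whether \eqref{eq_splice} holds, and thin again. For large $n$, the triangular bound with $k=n$ shows that \eqref{eq_splice} cannot always fail. So it holds for all these triples.

For $1<i<n$, put $w_i=f^{i+1}_{i1}$. This word has rank $r$ and the same kernel as $f_i$, and $\rk(w_ie)=r$. Hence $e$ anchors $w_i$, and $w_i$ has the head type of $f_i$. By Lemma \ref{lem_types}, the $w_i$ are pairwise inequivalent. Each $w_i$ agrees with $f_n$ up to $\tau_{i-1}$ and with $f_1$ after $\tau_{i+1}$. Those with even $i$ form ladders of unbounded length, a contradiction.

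\textit{Tail types.} The tail type is determined by the shortest nonempty suffix of rank $r$. Suffixes of canonical words are canonical, and the shape of a ladder is symmetric under reversal of positions. The preceding argument therefore applies with positions counted from the right, with images in place of kernels, and with $e$ placed on the left in \eqref{eq_splice}. This completes Step 1.

\textit{Step 2: Boundedly many canonical words of rank at least $r$ share a public part.} Suppose that there are arbitrarily large families of such words. The prefix tree of a family has at most $|\Sigma|$ children at each node. So these trees contain paths with unboundedly many branching nodes. We obtain members $a,w_1,\dots,w_n$ of one family, with $n$ unbounded, such that $w_i$ first differs from $a$ at position $\tau_i$, and $\tau_1<\dots<\tau_n$.

Thin so that the words $w_i(\tau_j,\tau_k]$, $i<j<k$, have one common rank, and so that either all or none of them are stable. Part 2 of Lemma \ref{lem_rank}, applied to the consecutive factors of $w_1$, shows that all are stable. They are also canonical and have rank at least $r$. By Step 1 and the induction hypothesis, they take boundedly many values for fixed $j$ and $k$.

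Now color each quadruple $i<i'<j<k$ according to whether $w_i(\tau_j,\tau_k]=w_{i'}(\tau_j,\tau_k]$, and thin. By the bound just obtained, the remaining color is equality for large $n$. For $1<i<n-1$, the word $w_i(0,\tau_n]$ then agrees with $a$ up to $\tau_{i-1}$ and with $w_1$ after $\tau_{i+1}$. These words are distinct and canonical, hence inequivalent. Those with even $i$ form ladders of unbounded length. This contradiction completes the induction.
\end{proof}

\subsection{The Square-Root Gap}

Lemma \ref{lem_ladder} gives no control over the lengths of the words in a ladder. To obtain it, we compare the outcomes of different switches in one fixed space.

Let $e\sim e'$ be nonempty words of positive ranks, with images $E$ and $E'$. Define $\rho$ from $e$ and $\rho'$ from $e'$ as above. We regard a triple $\omega=(a,b,c)$ with $a\sim b\sim c$ as one word, whose letters are triples of letters with a common public part. For $v\in E$, define
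\begin{equation}\label{eq_phi}
\varphi_v(\omega):=\det\rho(a)\,\det\rho'(c)\;vA_{be'}\adj\rho'(c)\in E',
\end{equation}
where $\adj$ denotes the adjugate. Call a pair $(a,c)$ with $a\sim c$ a \textit{loop} if $\rho(a)$ and $\rho'(c)$ are invertible. For a loop, $\varphi_v(\omega)$ equals $vA_{be'}\rho'(c)^{-1}$ up to a nonzero scalar. This is the outcome of the switch $b$, pulled back along the second rail. If $(a,c)$ is not a loop, then $\varphi_v(\omega)=0$.

\begin{definition}
The \textit{directions} of a vector-valued function are the lines spanned by its nonzero values. The team \textit{drifts} if there are $e\sim e'$ as above and $\pi\in\mathcal R$ such that $\varphi_{\pi A_e}$ has infinitely many directions.
\end{definition}

\begin{lemma}\label{lem_drift}
If there are arbitrarily long ladders, the team drifts.
\end{lemma}

\begin{proof}
Regard the rails $(a,c)$ as one word over pairs of letters $\sigma\sim\sigma'$, with matrices $A_\sigma\oplus A_{\sigma'}$. By thinning and Lemma \ref{lem_rank}, select unboundedly many cut points such that the factors of $(a,c)$ between any two of them are stable and have one common rank. Between consecutive selected points, keep one $w_i$ whose interval $(p_{i-1},p_i]$ lies there. Erase all positions outside the first and last selected points. The kept words share the erased prefix and suffix, so they remain inequivalent.

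We now have ladders of unbounded length $n$ in which $(a,c)$ is stable and has the same rank as its first and last blocks. Ranks add over the two components, and neither rank increases when a word is extended. Hence
\begin{equation}\label{eq_rails}
\rk a(0,p_1]=\rk a,\qquad \rk c(p_{n-1},p_n]=\rk c .
\end{equation}
Both ranks are positive for $n\ge4$, since $w_2\not\equiv w_3$. By Lemma \ref{lem_rank}, we may assume that one fixed pair $(e,e')$ anchors $(a,c)$ in all these ladders. Comparing ranks in each component shows that $e$ anchors $a$ and $e'$ anchors $c$.

For $1<i<n$, \eqref{eq_rails} gives $A_{w_i}=P_aA_{w_i}$. It also shows that the image of $w_i$ lies in the image of $c$, on which $A_{e'}$ is injective. Keep unboundedly many of these indices for which the matrices $A_{w_i}$ have the same zero entries. For each $\pi\in\mathcal R$, the vectors $\pi A_{w_i}$ are then all zero or all nonzero. Thus, for $i\ne j$, inequivalence gives $\pi\in\mathcal R$ with
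\begin{equation*}
\pi P_aA_{w_i}\wedge\pi P_aA_{w_j}\ne0 .
\end{equation*}

Fix finitely many vectors $v_l=\pi_lA_e$, $\pi_l\in\mathcal R$, whose tensor squares span $Q$. Since $\pi P_a\in\mathcal V$, some $l$ satisfies $v_lA_{w_i}\wedge v_lA_{w_j}\ne0$. After thinning, one $l$ serves for all pairs. The vectors $\varphi_{v_l}(a,w_i,c)$ are then pairwise independent. There are finitely many choices of $l$, so some $\varphi_{v_l}$ has infinitely many directions.
\end{proof}

A polynomial in the entries of a matrix is a linear function of the direct sum of finitely many of its tensor powers, and this direct sum is multiplicative. Applying this to $A_a\oplus A_b\oplus A_c$, we can write \eqref{eq_phi} in the form
\begin{equation}\label{eq_series}
\varphi(\omega)=\lambda B_\omega\Xi .
\end{equation}
Here $B_\omega$ is a product of $D\times D$ matrices, one for each letter, $\lambda$ is a row, and $\Xi$ is a matrix. Only $\Xi$ depends on $v$.

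The entries of the matrices $B_\omega$ lie in a finitely generated field. A ratio of two nonzero eigenvalues of $B_\omega$ has degree at most $D^2$ over this field, and only finitely many roots of unity have such a degree. Let $m$ be a common multiple of their orders. Then no ratio of distinct nonzero eigenvalues of any $B_\omega^m$ is a root of unity. For rational matrices, we can take the least common multiple of the integers whose Euler totient is at most $D^2$.

We call a triple of words $(x,y,z)$ a \textit{pump} for $\varphi$ if the vectors $\varphi(xy^{mk}z)$, $k\ge D$, span a space of dimension at least two.

\begin{lemma}\label{lem_pump}
Let $\varphi$ have the form \eqref{eq_series} over a finite alphabet.

1) There is an integer $C$, depending only on $D$, with the following property. For any pump $(x,y,z)$ and any $n\ge1$ lines through the origin, some $k\le D+Cn$ puts $\varphi(xy^{mk}z)$ outside all these lines.

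2) The function $\varphi$ has infinitely many directions if and only if it has a pump.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

Next, we show that in a drifting team the $n$th new belief can be created in $O(n)$ steps without merging any earlier ones.

\begin{lemma}\label{lem_sqrt}
If the team drifts, there is an integer $C_0$ such that $N(C_0n^2)\ge n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $e,e',\pi$ be as in the definition of drift, and let $v_0=\pi A_e$. Let $\mathcal S$ consist of $v_0$ and all $v_0\rho(a)$ for loops $(a,c)$. Two loops $(a,c)$ and $(\tilde a,\tilde c)$ combine into the loop $(ae\tilde a,ce'\tilde c)$. Hence $\mathcal S\rho(a)\subseteq\mathcal S$ for each loop.

We claim that $\varphi_v$ has infinitely many directions for every $v\in\mathcal S$. Let $v=v_0g$, where $g=\rho(a)$ and $g'=\rho'(c)$ come from a loop. Suppose that all values of $\varphi_v$ lie in a finite union $\Phi$ of lines. Prefix any triple $\omega$ with $k$ copies of $(ae,ae,ce')$. By \eqref{eq_phi},
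\begin{equation}\label{eq_back}
\varphi_{v_0g^{k+1}}(\omega)\,(g')^{-k}\in\Phi,\qquad k\ge0 .
\end{equation}
The set $\Phi$ is defined by polynomial equations. Evaluate any of these polynomials at the vector in \eqref{eq_back}. Since $g$ and $g'$ are invertible, the result satisfies a linear recurrence in $k\in\mathbb Z$ that can be run backward. Thus \eqref{eq_back} also holds for $k=-1$. This gives $\varphi_{v_0}(\omega)g'\in\Phi$ for every $\omega$, contrary to the choice of $v_0$. The claim follows.

By Lemma \ref{lem_pump}, each $\varphi_v$, $v\in\mathcal S$, has a pump. A given $(x,y,z)$ fails to be a pump for $\varphi_v$ exactly when certain $2\times2$ minors vanish. These minors are quadratic forms in $v$. The forms obtained from all $(x,y,z)$ span a finite-dimensional space, so finitely many triples supply a spanning set. One of these triples is a pump for each $\varphi_v$, $v\in\mathcal S$. Consequently, there is a constant $C_1$ such that, for every $v\in\mathcal S$ and any $j\ge1$ lines, some $\omega$ of length at most $C_1j$ puts $\varphi_v(\omega)$ outside those lines.

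Starting from $v_0$ and the identity map $h_0$ of $E'$, we choose $\omega_j=(a_j,b_j,c_j)$ of length at most $C_1j$ so that
\begin{equation*}
q_j:=\varphi_{v_{j-1}}(\omega_j)\,h_{j-1}^{-1}
\end{equation*}
is nonzero and lies on none of the lines $\langle q_i\rangle$, $i<j$. Then $(a_j,c_j)$ is a loop. We continue with $v_j=v_{j-1}\rho(a_j)\in\mathcal S$ and $h_j=h_{j-1}\rho'(c_j)$.

For $i=1,\dots,n$, let
\begin{equation*}
w_i=a_1e\cdots a_{i-1}e\;b_ie'\;c_{i+1}e'\cdots c_ne' .
\end{equation*}
These words have a common public part of length $O(n^2)$. Moreover,
\begin{equation*}
\langle v_0A_{w_i}\rangle=\langle v_{i-1}A_{b_ie'}h_i^{-1}h_n\rangle=\langle q_ih_n\rangle .
\end{equation*}
Since $h_n$ is invertible, the $\pi\cdot ew_i$ are $n$ distinct beliefs. Appending the words $ew_i$ to a fixed memory with belief $\pi$ places all of them in one prescription domain.
\end{proof}

\begin{theorem}\label{thm_gap}
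For a team with finite spaces and time-invariant dynamics as in Section II, the following are equivalent:

1) $N$ is unbounded;

2) the team drifts;

3) there is $\varepsilon>0$ such that $N(t)\ge\varepsilon\sqrt t$ for all $t$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem_ladder} and \ref{lem_drift} show that 1) implies 2). Since $N$ is nondecreasing and at least $1$, Lemma \ref{lem_sqrt} shows that 2) implies 3). Clearly, 3) implies 1).
\end{proof}

\subsection{Sharpness of the Gap}

In this subsection, we show that the exponent in Theorem \ref{thm_gap} cannot be increased. In our example, a machine runs for a single shift. Agent $2$ hears the bell between shifts, but only agent $1$ sees which shift is used.

\begin{theorem}\label{thm_sharp}
There is an uncontrolled team with twelve states and rational data such that, for $t\ge1$,
\begin{equation*}
N(t)=2+\max\Big\{n\ge0:\tfrac{n(n+1)}2\le t-1\Big\}.
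\end{equation*}
In particular, $N(t)=\sqrt{2t}+O(1)$.
\end{theorem}

\begin{proof}
Let $X_t=(S_t,O_t,H_t)$, with a bell $S_t\in\{0,1\}$, a mode $O_t\in\{\text{idle},\text{on},\text{off}\}$, and a health bit $H_t\in\{0,1\}$. Let $X_0=(0,\text{idle},1)$. The variables $S_1,S_2,\dots$ are independent fair bits. When $S_{t+1}=1$, an idle machine turns on with probability $1/2$, and a machine that was on turns off. The mode does not change otherwise. If $O_t=\text{on}$ and $H_t=1$, then $H_{t+1}$ is an independent fair bit. In all other cases, $H_{t+1}=H_t$. The observations are $Y_t^1=O_t$ and $Y_t^2=S_t$.

Agent $1$ knows $S_t$ and $O_t$. She assigns probability $2^{-k}$ to $H_t=1$, where $k$ is the number of times $s<t$ with $O_s=\text{on}$. Suppose that the bell has rung at times $1\le s_1<\dots<s_j\le t$, with $j\ge1$. The domain then contains one belief in mode idle and one in mode on. In mode off, it contains one belief for each distinct value of $s_{i+1}-s_i$. There can be $n$ distinct gaps exactly when $1+\dots+n\le t-1$. If the bell has not rung, there is only one belief.
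\end{proof}

\begin{remark}\label{rem_values}
Boundedness does not depend only on which transitions are possible. Modify the example so that a healthy machine fails in each step with probability $p\in(0,1)$ when idle and $p'\in(0,1)$ in the other modes. If $p=p'$, then $N\le3$, although $\mathcal R$ is infinite. If $p\ne p'$, a machine that turned on at time $s$ is healthy with probability $(1-p)^s(1-p')^{t-s}$, and $N$ grows linearly.
\end{remark}

\section{The Dynamic Program on a Bounded Domain}

\subsection{Deciding Boundedness}

In this subsection, we show that both cases of Theorem \ref{thm_gap} have finite certificates.

\begin{theorem}\label{thm_dec}
Suppose that the law of $X_0$ and the kernels $P,P^1,P^2$ are rational. There is an algorithm that decides from these data whether $N$ is bounded and, if so, computes $\sup_tN(t)$.
\end{theorem}

\begin{proof}
First, we test whether $N\le K$ for a given $K\ge1$. Choose initial beliefs $\pi^{(0)},\dots,\pi^{(K)}$ that share a value of $y_0^2$, with repetitions allowed. There are finitely many choices. For $w_0\sim\dots\sim w_K$, the number
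\begin{equation}\label{eq_test}
\prod_{i<j}\big\|\pi^{(i)}A_{w_i}\wedge\pi^{(j)}A_{w_j}\big\|_2^2
\end{equation}
is nonzero exactly when the $K+1$ memories are feasible and have distinct beliefs. Thus $N\le K$ if and only if \eqref{eq_test} vanishes identically for every choice. This number is a polynomial in the entries of the $A_{w_i}$. So it has a computable representation \eqref{eq_series} over $(K+1)$-tuples of letters with a common public part. In such a representation, the span of the rows $\lambda B_\omega$, $|\omega|\le k$, is constant from $k=D$ on. It therefore suffices to check words of length at most $D$.

Second, we search for a certificate of drift. Enumerate all nonempty $e\sim e'$ of positive ranks, all $\pi\in\mathcal R$, and all $(x,y,z)$. For each choice, compute $D$ and $m$, and test whether $(x,y,z)$ is a pump for $\varphi_{\pi A_e}$. By the Cayley--Hamilton theorem, only the exponents $D\le k<2D$ are needed.

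Run this search in parallel with the tests for $K=1,2,\dots$. If $N$ is bounded, the first successful test gives $\sup_tN(t)$. By Theorem \ref{thm_gap} and Lemma \ref{lem_pump}, the search succeeds if and only if $N$ is unbounded. Hence exactly one of the two procedures terminates.
\end{proof}

\subsection{The Value Functions}

We recall the DP of \cite[Theorem 2 and (16)]{dvm}, for the case in which agent $2$ has no private information. Its information state is determined by the conditional law $\mu$ of $\Pi_t^1$ given $M_t^2$. We write it for unnormalized measures. Set $J_{T+1}=0$ and
\begin{multline}\label{eq_dp}
J_t(\mu)=\min_{u^2,\gamma}\Big\{\sum_{\pi,x}\mu(\pi)\pi(x)\,\ell_t(x,\gamma(\pi),u^2)\\
+\sum_{y^2}J_{t+1}(\mu^{y^2})\Big\}.
\end{multline}
Here the prescription $\gamma$ maps the support of $\mu$ to $\mathcal U^1$. With $\sigma=(\gamma(\pi),u^2,y^1,y^2)$, and omitting terms of weight zero,
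\begin{equation}\label{eq_update}
\mu^{y^2}=\sum_{\pi,y^1}\mu(\pi)\,\|\pi A_\sigma\|_1\,\delta_{\pi\cdot\sigma}.
\end{equation}
The minimizers in \eqref{eq_dp} give an optimal strategy profile.

\begin{corollary}
Suppose that the team does not drift, and let $K=\sup_tN(t)$. For every horizon and all costs, each information state reachable in \eqref{eq_dp} is described by $Kd$ real numbers. Each minimization is over at most $|\mathcal U^2|\,|\mathcal U^1|^K$ choices.
\end{corollary}

\begin{proof}
By Theorem \ref{thm_gap}, $K$ is finite. By induction on \eqref{eq_update}, a measure reached along $m_t^2$ is supported in $\mathcal D(m_t^2)$. It is determined by the at most $K$ vectors $\mu(\pi)\pi$, and a prescription assigns one action to each of them.
\end{proof}

\section{Discussion and Conclusions}

For finite, time-invariant teams of two agents with nested information, we showed that the prescription domain is either bounded or grows at least at the rate $\sqrt t$, and that this rate occurs. For rational data, an algorithm separates the two cases. In the bounded case, the exact DP has a fixed dimension, even if agent $1$ can reach infinitely many beliefs.

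These results have three limitations. First, we prove that the algorithm terminates, but give no bound on its running time. Second, the results concern exact beliefs and worst-case memories. As Remark \ref{rem_values} shows, an arbitrarily small change in the dynamics can destroy boundedness. Third, the domain is counted over all strategies. When agent $1$ controls the state, a deterministic strategy that is optimal for one cost may visit far fewer beliefs (Remark \ref{rem_support}). We leave open whether the same gap holds for the largest support attained by a single deterministic strategy, and whether it holds for the higher-order beliefs of three or more nested agents.

\section*{Appendix A - Proof of Lemma \ref{lem_rank}}

Words of rank zero are stable and anchor one another, so we fix a rank $r\ge1$. For a word $f$ of rank $r$, let $T_f=\kappa_f\iota_f$ be its $r$th exterior power, as in \eqref{eq_ext}. Then $f$ is stable exactly when $\iota_f\kappa_f\ne0$.

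1) Among the stable words of rank $r$, choose finitely many words $e$ whose matrices $T_e$ span those of all the others. For a stable $f$ of rank $r$, we have $\tr(T_fT_f)=(\iota_f\kappa_f)^2\ne0$. By linearity, some chosen $e$ satisfies
\begin{equation*}
\tr(T_eT_f)=(\iota_e\kappa_f)(\iota_f\kappa_e)\ne0 .
\end{equation*}
Hence $T_eT_fT_e\ne0$, and $e$ anchors $f$. We take the union of the chosen sets over all ranks.

2) Let $r$ be the common rank, and write $T_{f_j}=\kappa_j\iota_j$. Then $\iota_{j-1}\kappa_j\ne0$ for $j=2,\dots,n$, and $f_j\cdots f_k$ is stable exactly when $\iota_k\kappa_j\ne0$. If no product is stable, the triangular bound applies to the pairs $(\iota_{j-1},\kappa_j)$. This gives $n-1\le2^D$, a contradiction.\hfill$\square$

\section*{Appendix B - Proof of Lemma \ref{lem_pump}}

We use the following theorem of Schmidt \cite{schmidt}. Let $s_k=\sum_ip_i(k)\alpha_i^k$ be a nonempty sum, with nonzero complex polynomials $p_i$ and nonzero complex numbers $\alpha_i$. Suppose that $\sum_i(1+\deg p_i)\le D$ and that no ratio $\alpha_i/\alpha_j$, $i\ne j$, is a root of unity. Then $s_k=0$ for at most $C$ integers $k$, where $C$ depends only on $D$.

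1) For each given line, choose a linear form that vanishes on it but not on all the vectors $\varphi(xy^{mk}z)$, $k\ge D$. Apply this form to those vectors. By the Jordan form of $B_y^m$ and the choice of $m$, the resulting sequence has the above form for $k\ge D$. So each line contains the vector for at most $C$ values of $k\ge D$. One of the $Cn+1$ values $k=D,\dots,D+Cn$ avoids all the lines.

2) A pump gives infinitely many directions by part 1. Conversely, suppose that $\varphi$ has infinitely many directions and no pump. For each direction, choose a shortest word that attains it, and call these words \textit{minimal}. We will shorten one of them without changing its direction.

Consider the infinite words all of whose finite factors occur in minimal words. By K\"onig's lemma, they form a nonempty set, which is compact and shift invariant. Take a word $\xi$ in a minimal nonempty closed invariant subset. Every factor of $\xi$ then occurs infinitely often in $\xi$. Let $e$ be a nonempty factor for which $B_e$ has the least rank, and let $W$ be the image of $B_e$. The space $W$ is nonzero because $e$ occurs in a minimal word.

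Call a word $y$ a \textit{return} if it ends in $e$ and the restriction $g_y$ of $B_y$ to $W$ is invertible. For every $n$, the word $\xi$ has a factor $ey_1\cdots y_n$ in which each $y_i$ ends in $e$. This factor has the same rank as $e$, so each $y_i$ is a return. The maps $g_y$ form a semigroup. Its Zariski closure $G$ in $GL(W\otimes\mathbb C)$ is therefore an algebraic group. The identity component $G^\circ$ has finite index in $G$.

Fix words $x,z$ and a return $y$. Since $g_y$ is invertible, the vectors $\varphi(xey^{mk}z)$ have the same span for $k\ge0$ as for $k\ge D$. There is no pump, so this span has dimension at most one. Hence
\begin{equation}\label{eq_const}
\lambda B_{xe}\,g\,B_z\Xi\ \wedge\ \lambda B_{xe}B_z\Xi=0
\end{equation}
for $g=g_y^m$. By Zariski density, \eqref{eq_const} holds for the $m$th power of every element of $G$. The $m$th power map on $G^\circ$ has an invertible differential at the identity, so its image is dense in $G^\circ$. Thus \eqref{eq_const} holds for all $g\in G^\circ$ and all $x,z$.

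Now take a minimal word $\omega=xey_1\cdots y_nz$, where the $y_i$ are returns and $n\ge D\,[G:G^\circ]$. Among the products $g_{y_1}\cdots g_{y_i}$, $0\le i\le n$, some $D+1$ lie in one coset of $G^\circ$. Choose a column $\eta$ with $\varphi(\omega)\eta\ne0$. For these $D+1$ indices, put
\begin{equation*}
\iota_i=\lambda B_{xey_1\cdots y_i},\qquad
\kappa_i=B_{y_{i+1}\cdots y_nz}\,\Xi\,\eta .
\end{equation*}
Each $\iota_i\kappa_i$ equals $\varphi(\omega)\eta\ne0$. By the triangular bound, two of these indices $i<j$ satisfy $\iota_i\kappa_j\ne0$. Let $\omega'$ be obtained from $\omega$ by deleting $y_{i+1}\cdots y_j$. Then $\varphi(\omega')\ne0$. The deleted factor acts on $W$ as an element of $G^\circ$, and the prefix before it ends in $e$. By \eqref{eq_const}, the vectors $\varphi(\omega')$ and $\varphi(\omega)$ span the same line. This contradicts the minimality of $\omega$.\hfill$\square$

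\end{document}
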